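\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Critical Clustering in Mean-Field Transformer Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under mean-field attention dynamics on the sphere, a token density may collapse to one point or split into two antipodal clusters. We describe the transition between these outcomes near the two-cluster equilibria, for axially symmetric densities, in every dimension and at every inverse temperature $\beta>0$. At the transition the smaller cluster evaporates down to the mass $1/(1+e^{2\beta})$. Its excess mass is asymptotic to $1/(2t\cosh\beta)$, whatever the dimension and the initial density. Such solutions exist with real-analytic data. They converge at rate $t^{-1/2}$ in Wasserstein distance, have infinite length, and violate every {\L}ojasiewicz inequality. On the two sides of the transition, the surviving excess mass and the synchronization time obey square-root laws, and their product tends to $\pi/(2\cosh\beta)$.
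\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A transformer~\cite{V17} moves a cloud of tokens through a long sequence of attention layers. In the idealization of~\cite{GLPR}, depth becomes time, tokens live on the sphere $\Sp$, and their distribution $\mu_t$ follows the \emph{mean-field attention dynamics}
\begin{equation}\label{eq:mfad}
\partial_t\mu_t+\operatorname{div}(\mu_t\cX[\mu_t])=0,\qquad
\cX[\mu](x)=\int \mathbf P_x[x']\,e^{\beta\langle x,x'\rangle}\dd\mu(x').
\end{equation}
Here $\mathbf P_x$ is the projection onto $T_x\Sp$ and $\beta>0$ is an inverse temperature. This is the Wasserstein gradient ascent of an interaction energy:
\[
\sE[\mu]=\frac1{2\beta}\iint e^{\beta\langle x,x'\rangle}\dd\mu(x)\dd\mu(x'),\qquad
\ddt\sE[\mu_t]=I_t:=\int\|\cX[\mu_t]\|^2\dd\mu_t .
\]

For $d\ge3$, finitely many tokens merge into one cluster from almost every initial position~\cite{GLPR,CRMB}, possibly after long metastable phases~\cite{GKPR}; see~\cite{Rig} for a survey. For a continuum of tokens the outcome depends on the data. In the Kuramoto case $\beta=0$, every density with nonzero mean synchronizes~\cite{BCM,FL}. Chen, Lin, Polyanskiy and Rigollet~\cite{CLPR} proved that an $L^2$ density with nonzero mean converges exponentially fast to a point mass when $\beta$ is small enough, depending on the density. They also gave a density on the circle that converges to two antipodal clusters when $\beta=100$.

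In this work we ask what lies between that theorem and that example. \emph{If a density that splits is deformed into one that synchronizes, how does the second cluster disappear?}

The question is tied to another observation of~\cite{CLPR}. Antipodal two-cluster states form a segment of equilibria on which $\sE$ is not constant, so $\sE$ satisfies no {\L}ojasiewicz inequality near them. This argument compares singular measures, which a solution with a density never visits. It leaves open whether the inequality holds along each such solution, which is all that the classical proof of finite length requires.

We answer both questions for positive, axially symmetric densities. First, the mass of the second cluster does not shrink continuously to zero. It drops to zero from a critical value, and some analytic densities converge exactly to the critical state. Second, all solutions converging to that state obey one algebraic law, with explicit constants, and the {\L}ojasiewicz inequality fails along each of them. Third, we find the exact scaling of nearby solutions on both sides of the transition. To our knowledge, neither these solutions nor these laws have been described before.

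Section~\ref{sec:results} states the results for~\eqref{eq:mfad}. Section~\ref{sec:general} extends them to general attention kernels and develops the tools, and the remaining sections complete the proofs.

\section{Critical clustering in mean-field attention dynamics}\label{sec:results}

Fix $d\ge2$, $\beta>0$ and a pole $e\in\Sp$. A function is \emph{zonal} if it depends only on $\langle x,e\rangle$. On the circle this means even, which is the symmetry of the two-cluster example in~\cite{CLPR}. Let $\cZ$ be the set of continuous, strictly positive, zonal probability densities. The flow preserves $\cZ$, and $f_t$ denotes the density of $\mu_t$. The distance $W_2$ is built on the geodesic distance. Set $\nu_m=m\delta_e+(1-m)\delta_{-e}$ and
\begin{equation}\label{eq:const}
m_*=\frac1{1+e^{2\beta}},\qquad R_*=\tanh\beta,\qquad \kappa=2\cosh\beta,\qquad \Lambda=\frac{\tanh^2\beta}{\beta}.
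\end{equation}
We follow the length of the mean and the excess mass of the upper hemisphere,
\[
R_t=\Big\|\int x\dd\mu_t\Big\|,\qquad \eps(t)=\mu_t(\langle x,e\rangle\ge0)-m_* .
\]
Call $f_0\in\cZ$ \emph{critical} if $\mu_t\to\nu_{m_*}$ as $t\to\infty$.

\begin{theorem}[Three outcomes]\label{thm:tri}
\leavevmode
\begin{enumerate}
\item[(a)] If $f_0\in\cZ$ and $\mu_t\to\nu_m$ with $m\le1/2$, then $m=0$ or $m\ge m_*$. If $m\ne m_*$, the convergence is exponential in $W_2$.
\item[(b)] If $f_0\in\cZ$ is close enough to $\nu_{m_*}$ in $W_2$, then $\mu_t\to\nu_m$ for some $m\le1/2$.
\item[(c)] Let $b_L$ be the probability density proportional to $\exp(L\langle x,e\rangle)$. For every large $L$ there is $p\in(0,1)$ such that $p\,b_L(x)+(1-p)\,b_L(-x)$ is critical.
\end{enumerate}
\end{theorem}

The value $m_*$ comes from a known linear computation. In the field of $\nu_m$, a token near $e$ approaches $e$ at rate $me^{\beta}-(1-m)e^{-\beta}$, which vanishes at $m_*$. Such intra-cluster eigenvalues are classical for phase oscillators~\cite{Oku}. For finitely many tokens, the corresponding inequality between $\beta$ and the ratio of cluster sizes appears in~\cite{KY}. Our main result concerns the case in which this linearization gives no information.

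\begin{theorem}[Universal law at the critical mass]\label{thm:law}
For every critical $f_0\in\cZ$, as $t\to\infty$,
\begin{gather*}
\eps(t)\sim\frac1{\kappa t},\qquad R_*-R_t\sim\frac2{\kappa t},\qquad W_2(\mu_t,\nu_{m_*})\sim\frac{\pi}{\sqrt{\kappa t}},\\
\sE[\nu_{m_*}]-\sE[\mu_t]\sim\frac\Lambda t,\qquad I_t\sim\frac{\Lambda}{t^2}.
\end{gather*}
The $W_2$-length of $(\mu_t)_{0\le t\le T}$ is asymptotic to $\sqrt\Lambda\,\log T$.
\end{theorem}

None of these constants depends on $f_0$ or on $d$. The energy gap is asymptotic to $\sqrt\Lambda$ times the gradient norm $I_t^{1/2}$. Hence the {\L}ojasiewicz inequality
\[
\sE[\nu_{m_*}]-\sE[\mu_t]\le C\,I_t^{c_1/2}
\]
fails along the solution for every exponent $c_1>1$. Its usual consequence, finite length, fails as well. This cannot happen for finitely many tokens, whose energy is analytic on a compact manifold.

Here is the heuristic picture. The small cluster sends a thin stream of mass across the equator, with flux $J=-\dot\eps$. Its excess mass makes it contract, and the contraction throttles the stream. To leading order,
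\begin{equation}\label{eq:normal}
\dot\eps=-J,\qquad \dot J=-2\kappa\eps J .
\end{equation}
The quantity $\kappa\eps^2-J$ is conserved by~\eqref{eq:normal}, and critical solutions lie on its zero level. The system~\eqref{eq:normal} is the normal form of a transcritical bifurcation without parameters~\cite{Lie}. A finite-dimensional center manifold is not at hand here, since all tokens of the small cluster become neutral at once. We work instead along characteristics, in a spirit close to the analysis of Lifshitz--Slyozov equations~\cite{CP}.

The other levels of $\kappa\eps^2-J$ describe the two sides of the transition. A superscript $\lambda$ refers to the solution started from $f_0^\lambda$.

\begin{theorem}[Scaling near the transition]\label{thm:scal}
Let $f_0\in\cZ\cap C^1$ be critical. There is a nonzero bounded linear functional $\ell$ on the continuous zonal functions of mean zero with the following property. Suppose that $f_0^\lambda\in\cZ$ and $f_0^\lambda=f_0+\lambda g+o(\lambda)$ uniformly as $\lambda\downarrow0$. Put $\gamma=\sqrt{\lambda|\ell(g)|}$.
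\begin{enumerate}
\item[(a)] If $\ell(g)>0$, then $\mu^\lambda_t\to\nu_{m(\lambda)}$ for all small $\lambda$. As $\lambda\downarrow0$,
\[
m(\lambda)-m_*\sim\gamma,\qquad \gamma^{-1}\eps^\lambda(\sigma/\gamma)\to\coth(\kappa\sigma)\quad(\sigma>0).
\]
\item[(b)] If $\ell(g)<0$, then $\mu_t^\lambda\to\delta_{-e}$ for all small $\lambda$. Fix $\bar R\in(R_*,1)$ and let $T(\lambda)$ be the first time at which $R^\lambda_t\ge\bar R$. As $\lambda\downarrow0$,
\[
T(\lambda)\sim\frac{\pi}{\kappa\gamma},\qquad \gamma^{-1}\eps^\lambda(\sigma/\gamma)\to\cot(\kappa\sigma)\quad(0<\sigma<\pi/\kappa).
\]
\end{enumerate}
\end{theorem}

Thus, if $\ell(g)>0$, the final excess mass for $f_0+\lambda g$ times the synchronization time for $f_0-\lambda g$ tends to $\pi/(2\cosh\beta)$. An inverse square-root delay also occurs at a saddle-node, and one was recently found for finitely many tokens when some are pinned~\cite{YDG}. In Theorem~\ref{thm:scal} the equation is fixed and no equilibrium disappears. The slow variable is the mass of a cluster.

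Two limitations should be kept in mind. We do not treat densities without axial symmetry, for which two-cluster states also have an unstable tilting mode. And Theorem~\ref{thm:tri}(b) is local, since a zonal solution can have other limits, such as the uniform measure. Theorems~\ref{thm:law} and~\ref{thm:scal} do not require $f_0$ to be close to $\nu_{m_*}$.

\section{Critical clustering in general transformer models}\label{sec:general}

Let $\phi$ be smooth on $\R$, with $\phi'>0$ and $\phi''>0$ on $[-1,1]$. Replace $e^{\beta\langle x,x'\rangle}$ in~\eqref{eq:mfad} by $\phi'(\langle x,x'\rangle)$, and let $\sE[\mu]=\frac12\iint\phi(\langle x,x'\rangle)\dd\mu\dd\mu$. Define
\begin{equation}\label{eq:const2}
\begin{gathered}
\kappa=\phi'(1)+\phi'(-1),\qquad m_*=\phi'(-1)/\kappa,\\
R_*=1-2m_*,\qquad \Lambda=R_*\,(\phi(1)-\phi(-1))/\kappa .
\end{gathered}
\end{equation}
For $\phi(z)=e^{\beta z}/\beta$ these are the constants~\eqref{eq:const}.

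\begin{theorem}
Theorems~\ref{thm:tri}, \ref{thm:law} and~\ref{thm:scal} hold for every such $\phi$, with the constants~\eqref{eq:const2}.
\end{theorem}

All proofs are written in this generality. In this section, the constants $c,C>0$ depend only on $\phi$ and $d$ unless stated otherwise.

We use standard facts on bounded time intervals, forward or backward. The flow map $\Psi_t$ solves $\dot\Psi=\cX[\Psi_\#\mu_0]\circ\Psi$. This is an ODE in $C^2(\Sp;\R^d)$ whose right side is smooth in $(\Psi,f_0)\in C^2\times C^0$. Since $f_t=(f_0/\operatorname{Jac}\Psi_t)\circ\Psi_t^{-1}$, the map $f_0\mapsto f_t$ is continuous in the uniform norm and preserves $C^1$. If $f_0\in C^1$ and $f_0^\lambda=f_0+\lambda g+o(\lambda)$, then $f_t^\lambda=f_t+\lambda g_t+o(\lambda)$ uniformly, where $g\mapsto g_t$ is bounded and linear.

\subsection{Reduction to one variable}

Write
\[
z=\langle x,e\rangle,\qquad s=\frac{1-z}2,\qquad q=s(1-s),\qquad y=\log\frac s{1-s},
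\]
so that $\mathrm ds=q\dd y$. We regard $\mu_t$ as a measure in $s\in[0,1]$. The average of $\phi(\langle x,x'\rangle)$ over the parallel of $x'$ is
\[
\Phi(s,s')=\mathbb E\,\phi\Big(zz'+\zeta_1\sqrt{(1-z^2)(1-z'^2)}\Big),\qquad \zeta\text{ uniform on }\mathbb S^{d-2}.
\]
This expression is even in the square root, so $\Phi$ is smooth on $[0,1]^2$. Let $h_t(s)=\int\partial_s\Phi(s,s')\dd\mu_t(s')$. Let $\rho_t=c_d\,q^{(d-1)/2}f_t$ be the density of $\mu_t$ with respect to $\mathrm dy$, viewed as a function of $s$. Since $\|\nabla s\|^2=q$, characteristics satisfy
\begin{equation}\label{eq:char}
\dot s=q\,h_t(s),\qquad \dot y=h_t(s),\qquad \ddt\log\rho_t(s)=-q\,h_t'(s),
\end{equation}
and $I_t=\int qh_t^2\dd\mu_t$. The mass $\mu_t([0,s(t)])$ is constant along a characteristic, and we call it the \emph{label}.

The field of $\nu_m$ is
\begin{equation}\label{eq:hm}
h^m=2(1-m)\phi'(-z)-2m\phi'(z)=h_*-2(m-m_*)\psi,
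\end{equation}
where $h_*=h^{m_*}$ and $\psi=\phi'(z)+\phi'(-z)$. As functions of $s$, they satisfy $(h^m)'\ge c$, $h_*(0)=0$, $\psi(0)=\kappa$ and $\int_0^1h_*\dd s=\kappa\Lambda$. Put
\begin{gather*}
N_+=\int_{s\le1/2}s\dd\mu_t,\qquad N_-=\int_{s>1/2}(1-s)\dd\mu_t,\qquad N=N_++N_-,\\
D=|\eps|+N,\qquad a=-h_t(0),\qquad u=\exp\Big(-\int_0^ta\Big),\qquad J=(\rho_th_t)(1/2).
\end{gather*}
Let $\hat s'$ be the endpoint of $[0,1]$ nearest to $s'$. Then
\begin{equation}\label{eq:rem}
h_t-h_*+2\eps\psi=\int\big[\partial_s\Phi(\cdot,s')-\partial_s\Phi(\cdot,\hat s')\big]\dd\mu_t(s'),
\end{equation}
and the integrand has $C^2$ norm at most $C\min(s',1-s')$. Consequently
\begin{equation}\label{eq:basic}
\dot\eps=-J,\qquad a=2\kappa\eps+O(N),\qquad \|h_t-h_*\|_{C^2}\le CD,\qquad N\le2\int_0^1\rho_t\dd s .
\end{equation}
Finally, $R_t=|r_t|$ for $r_t=-\int z\dd\mu_t$, and
\begin{equation}\label{eq:r}
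\begin{gathered}
r_t=R_*+2(-\eps+N_+-N_-),\\
W_2(\mu_t,\nu_{m_*+\eps})\le\pi\sqrt N,\qquad W_2(\nu_m,\nu_{m'})=\pi|m-m'|^{1/2}.
\end{gathered}
\end{equation}

\subsection{Main tools}

All solutions below start in $\cZ$. The first two lemmas handle the noncritical outcomes.

\begin{lemma}\label{lem:escape}
If $r_{t_1}\ge R_*+\eta$ with $\eta>0$, then every characteristic satisfies
\[
y(t)\ge y(t_1)+c\eta\,(t-t_1)-C/\eta\qquad(t\ge t_1).
\]
In particular $\mu_t\to\delta_{-e}$ exponentially fast in $W_2$.
\end{lemma}

\begin{proof}
Symmetrizing in $x,x'$ gives
\[
\dot r=-\frac12\iint(z+z')(1-\langle x,x'\rangle)\,\phi'(\langle x,x'\rangle)\dd\mu_t\dd\mu_t .
\]
Use $|\phi'-\kappa/2|\le\kappa R_*/2$, and then average over parallels, which turns $\langle x,x'\rangle$ into $zz'$. We obtain
\[
\dot r\ge-\frac\kappa4\iint\big(z+z'+R_*|z+z'|\big)(1-zz')\dd\mu_t\dd\mu_t .
\]
Now $\iint(z+z')(1-zz')=-2r\int(1-z^2)$, and
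\[
2-z^2-z'^2\mp(z+z')(1-zz')=(1-z^2)(1\mp z')+(1-z'^2)(1\mp z)\ge0 .
\]
Hence $\dot r\ge\frac\kappa2(r-R_*)\int(1-z^2)\dd\mu_t$. After $t_1$, therefore, $r$ is nondecreasing and $\dot r\ge\kappa\eta N$, so $\int_{t_1}^\infty N\le C/\eta$. By~\eqref{eq:r}, $-\eps\ge\eta/2-N$. Then~\eqref{eq:rem} and $h_*\ge0$ give $h_t\ge c\eta-CN$ on $[0,1]$, and we integrate $\dot y=h_t$. The last claim follows because $\rho_{t_1}$ decays exponentially in $|y|$.
\end{proof}

\begin{lemma}\label{lem:trap}
Let $m_*<m\le1/2$. For all small $\eta>0$, the pair of conditions
\[
\mu_t(s<\eta)>m-\eta,\qquad \mu_t(s>1-\eta)>1-m-\eta
\]
is preserved forward in time. If $\mu_t\to\nu_m$, the convergence is exponential.
\end{lemma}

\begin{proof}
We have $h^m(0)<0<h^m(1)$. The two conditions imply $\|h_t-h^m\|_\infty\le C\eta$. Hence $h_t(\eta)<0<h_t(1-\eta)$, and both masses are nondecreasing.

For the second claim, \eqref{eq:char} gives $\ddt\log(q^\theta\rho_t)=\theta(1-2s)h_t-qh_t'$. With $h^m$ in place of $h_t$, the right side is negative on all of $[0,1]$ if $\theta\in(0,1)$ is small. Thus $\sup_s q^\theta\rho_t$ decays exponentially. So do $N$ and $|J|$, and we conclude by~\eqref{eq:basic} and~\eqref{eq:r}.
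\end{proof}

Near the critical state we use the two quantities
\[
w=e^{-y}u,\qquad \Gamma(t,s)=\frac{h_*(s)\rho_t(s)}{u(t)} .
\]
By~\eqref{eq:char}, along characteristics,
\begin{equation}\label{eq:wG}
\ddt\log w=-(h_t(s)-h_t(0)),\qquad \ddt\log\Gamma=\cL[h_t](s),
\end{equation}
where
\[
\cL[h]=\frac{qh_*'}{h_*}\,h-qh'-h(0).
\]
The function $qh_*'/h_*$ is smooth on $[0,1]$ and equals $1$ at $0$. The linear operator $\cL$ therefore satisfies
\begin{equation}\label{eq:L}
\cL[h_*]=0,\qquad \cL[h](0)=0,\qquad \|\cL[h]\|_{C^1}\le C\|h\|_{C^2}.
\end{equation}
These two cancellations make $\Gamma$ almost conserved. This is the origin of~\eqref{eq:normal}, because
\begin{equation}\label{eq:JG}
J=u\,\Gamma(t,1/2)\,(1+O(D)).
\end{equation}

\begin{lemma}\label{lem:near}
There is $\delta_0\in(0,\min\{m_*/2,\,1/2-m_*\})$ such that the following hold on any time interval starting at $t_0$ on which $D\le\delta_0$.
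\begin{enumerate}
\item[(i)] We have $h_t'\ge c$ on $[0,1]$ and $h_t\ge c$ on $[1/2,1]$. Along characteristics, $\ddt\log w\le-cs$ and $|\ddt\log\Gamma|\le CDs$.
\item[(ii)] There is $K$, depending only on $\phi$, $d$ and on positive upper and lower bounds for $f_{t_0}$ and $u(t_0)$, such that
\[
K^{-1}u^{8/7}\le J\le Ku^{6/7},\qquad N\le Ku^{6/7}.
\]
\item[(iii)] Let $t_0\le t'\le t$ and $\Theta=\|D\|_{L^2(t',t)}$. Every characteristic satisfies $\int_{t'}^tqs\le C(1+\Theta^2)$. If $s(t)\le1/2$, then $s\le1/2$ on $[t_0,t]$, and $\log\Gamma$ changes by at most $C(\Theta+\Theta^2)$ along it on $[t',t]$.
\item[(iv)] If the interval is unbounded, then $\eps$ decreases to a limit, $u\to0$ and $N\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from~\eqref{eq:basic}, \eqref{eq:wG} and~\eqref{eq:L}.

(ii) If $\delta_0$ is small, (i) shows that $\Gamma w^{1/7}$ is nonincreasing and $\Gamma w^{-1/7}$ is nondecreasing along characteristics. At time $t_0$ the first is $O(sq^{1/2}e^{-y/7})$, hence bounded. Since $h_*\ge cs$, this gives
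\[
\rho_t(s)\le K\,u^{6/7}\,s^{-6/7}(1-s)^{-1/7},
\]
and both upper bounds follow. The characteristic through $(t,1/2)$ has label $m_*+\eps(t)\in[m_*/2,3m_*/2]$. At time $t_0$ it therefore lies in a fixed compact subset of $(0,1)$, where $\Gamma w^{-1/7}$ is bounded below. At time $t$ it has $w=u$, which gives the lower bound.

(iii) We have $\dot s\ge cqs-q|a|$ and $q^2\le qs$. Hence $c\int qs\le1+C\Theta(\int qs)^{1/2}$, which is the first claim. By (i), characteristics cross $s=1/2$ only upward. When $s\le1/2$ we have $s^2\le2qs$, and we apply the Cauchy--Schwarz inequality to $\int Ds$.

(iv) The function $\eps$ is bounded and $\dot\eps=-J<0$. So $\int^\infty u^{8/7}<\infty$ by (ii). As $\log u$ is Lipschitz, $u\to0$, and then $N\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tri}}

(a) If $m<m_*$, then $r_t\to1-2m>R_*$, and Lemma~\ref{lem:escape} gives $m=0$ with exponential convergence. The case $m>m_*$ is Lemma~\ref{lem:trap}.

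(b) Suppose $D(0)<\delta_0/4$, which holds near $\nu_{m_*}$. Consider an interval $[0,t]$ on which $D\le\delta_0$ and $r\le R_*$. Let $M=\eps(0)-\eps(t)\ge0$ be the mass that has crossed the equator. Since
\[
\dot N_-=\frac J2-\int_{s>1/2}qh_t\dd\mu_t\le \frac J2,
\]
we have $N_-(t)\le N(0)+M/2$. By~\eqref{eq:r}, $r_t\le R_*$ means $N_+\le\eps+N_-$. Thus $N_+(t)+M/2\le D(0)$, and
\[
D(t)\le D(0)+N_+(t)+\tfrac32M\le4D(0)<\delta_0 .
\]
By continuity, either $r_t>R_*$ at some time or $D<\delta_0$ forever. In the first case Lemma~\ref{lem:escape} applies, and in the second Lemma~\ref{lem:near}(iv) does.

(c) Let $p$ range over $|p-m_*|\le\delta_0/8$. For large $L$ all these densities have $D(0)<\delta_0/4$, so each converges to some $\nu_{m(p)}$. The sets $\{m(p)=0\}$ and $\{m(p)>m_*\}$ are relatively open, by Lemmas~\ref{lem:escape} and~\ref{lem:trap} and continuous dependence on the data. By the same lemmas, for large $L$ the first contains the left endpoint and the second contains the right endpoint. They cannot cover the interval, so by (a) some $p$ has $m(p)=m_*$. \qed

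\section{Evaporation of the critical cluster: Proof of Theorem~\ref{thm:law}}\label{sec:law}

From now on constants may also depend on $f_0$. Since $D\to0$, Lemma~\ref{lem:near} applies on some interval $[t_0,\infty)$. There $\eps$ decreases strictly to $0$, and $u\to0$.

\subsection{A rough rate}

By~\eqref{eq:basic} and Lemma~\ref{lem:near}(ii),
\[
-\ddt u^{8/7}=\tfrac87\,a\,u^{8/7}\le C(\eps+u^{6/7})\,J .
\]
Let $\bar u(t)=\sup_{\tau\ge t}u(\tau)$. Integrating to infinity, with $J=-\dot\eps$, gives $\bar u^{8/7}\le C\eps^2+C\bar u^{6/7}\eps$. Hence $\bar u\le C\eps^{7/4}$, so
\begin{equation}\label{eq:Nsmall}
N\le C\eps^{3/2},\qquad a=2\kappa\eps\,(1+O(\eps^{1/2})).
\end{equation}
For large $t$ it follows that
\[
-\ddt\eps^2=2\eps J\le Cau^{6/7}=-\tfrac76C\,\ddt u^{6/7}.
\]
Thus $\eps^2\le Cu^{6/7}$ and $-\dot\eps\ge cu^{8/7}\ge c\eps^{8/3}$. We conclude that $D\le Ct^{-3/5}$. In particular $D\in L^2(t_0,\infty)$.

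\subsection{The exact rate}

Because $\eps>0$, the characteristic with label $m_*$ stays in $s<1/2$ after $t_0$. By Lemma~\ref{lem:near}(iii), $\Gamma$ converges along it to some $\Gamma_*\in(0,\infty)$. We claim that
\begin{equation}\label{eq:Glim}
\Gamma(t,s)\to\Gamma_*\qquad\text{for each fixed }s\in(0,1).
\end{equation}
Fix a large $t'$ and follow the characteristic through $(t,s)$ back to $t'$. Since $\dot y\ge c$ on $[1/2,1]$, it lies there only during a final time interval of bounded length, on which $\log\Gamma$ changes by $o(1)$. Before that, $\log\Gamma$ changes by $O(\|D\|_{L^2(t',\infty)})$. Its label $\mu_t([0,s])$ tends to $m_*$, so its position at time $t'$ tends to that of the characteristic with label $m_*$. Letting $t\to\infty$ and then $t'\to\infty$ proves~\eqref{eq:Glim}.

By~\eqref{eq:JG}, $J\sim\Gamma_*u$. Together with~\eqref{eq:Nsmall} and $\dot u=-au$, this yields
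\begin{equation}\label{eq:ric}
\kappa\eps(t)^2=\int_t^\infty2\kappa\eps J\sim\Gamma_*\int_t^\infty au=\Gamma_*u(t)\sim J(t)=-\dot\eps(t).
\end{equation}
So $\ddt(1/\eps)\to\kappa$, and
\begin{equation}\label{eq:asym}
\eps\sim\frac1{\kappa t},\qquad J\sim\Gamma_*u\sim\frac1{\kappa t^2},\qquad a\sim\frac2t,\qquad N=O(t^{-12/7}).
\end{equation}
The claims on $R_t$ and $W_2$ now follow from~\eqref{eq:r}.

\subsection{Dissipation and length}

Replacing $h_t$ by $h_*$ changes $I_t^{1/2}$ by $O(D\sqrt N)=o(1/t)$, and
\[
\int qh_*^2\dd\mu_t=u\int_0^1h_*(s)\,\Gamma(t,s)\dd s .
\]
Enlarge $t_0$ so that $|\ddt\log\Gamma|\le\dot y/7$ whenever $s\ge1/2$, which Lemma~\ref{lem:near}(i) permits. As $\Gamma(t_0,\cdot)$ is bounded, Lemma~\ref{lem:near}(iii) then gives $\Gamma(t,s)\le C(1-s)^{-1/7}$. By~\eqref{eq:Glim} and dominated convergence,
\[
I_t\sim\Gamma_*u\int_0^1h_*\dd s\sim\Lambda/t^2 .
\]
The energy gap equals $\int_t^\infty I_\tau\dd\tau$. The flow moves mass along meridians and preserves the order of latitudes, so it is an optimal transport between any two times. The metric speed is therefore $I_t^{1/2}\sim\sqrt\Lambda/t$. \qed

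\section{The two sides of the transition: Proof of Theorem~\ref{thm:scal}}

Unadorned symbols refer to the critical solution. Fix $t_0\ge1$ such that $D\le\delta_0$ and $a\ge3/(2t)$ for $t\ge t_0$. On this range $D\le C/t$, and every characteristic satisfies
\begin{equation}\label{eq:qs}
\int_{t_0}^\infty q^2\le\int_{t_0}^\infty qs\le C .
\end{equation}
Since $f_{t_0}$ is positive and $C^1$, the function $\log\Gamma(t_0,\cdot)$ is globally Lipschitz in $y$. Below, $\alpha\in(0,1/4)$ is a small exponent that may decrease from line to line.

\subsection{Comparison with the critical solution}

\begin{lemma}\label{lem:rate}
We have $\kappa t^2J(t)=1+O(t^{-\alpha})$.
\end{lemma}

\begin{proof}
Let $s(\tau)$ be the characteristic through $(t,1/2)$. Let $k(\tau)\ge0$ be its distance, in the variable $y$, from the characteristic with label $m_*$. Then $k(t_0)\le C\eps(t)\le C/t$ and $\dot k\le Csk$. For $\tau\le t$ we have $w(\tau)\ge u(\tau)\ge c\tau^{-2}$, so Lemma~\ref{lem:near}(i) gives $\int_{t_0}^\tau s\le C(1+\log\tau)$. Thus $k(\tau)\le C\tau^C/t$.

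By~\eqref{eq:wG} and~\eqref{eq:L}, the values of $\log\Gamma$ on the two characteristics differ by at most $C\tau^C/t$ at time $\tau$. Lemma~\ref{lem:near}(iii), applied on $[\tau,t]$ and on $[\tau,\infty)$, now gives
\[
|\log\Gamma(t,1/2)-\log\Gamma_*|\le C(\tau^C/t+\tau^{-1/2}).
\]
Take for $\tau$ a small power of $t$. Then $J=\Gamma_*u\,(1+O(t^{-\alpha}))$, and each equivalence in~\eqref{eq:ric} holds with relative error $O(t^{-\alpha})$. Integrating $\ddt(1/\eps)=\kappa+O(t^{-\alpha})$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:comp}
There are $\eta_1,C>0$ and $t_*\ge t_0$ with the following property. Let $t_1\ge t_*$ and $\xi>0$, and let $\tilde\mu_t$ be a solution in $\cZ$ with $|\log(\tilde f_{t_1}/f_{t_1})|\le\xi t_1$. Write $\Delta$ for a quantity of $\tilde\mu$ minus the same quantity of $\mu$, and set
\[
B(t)=\int_{t_1}^t\Delta a,\qquad S(t)=\frac{B(t)}{t^2}+\frac{2\kappa\,\Delta\eps(t)}t .
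\]
If $t_1\le t'\le t$ and $\xi t^2\le\eta_1$, then $\tilde D(t)\le C/t\le\delta_0/2$, $|B(t)|\le1$, and
\begin{align}
|S(t)-S(t')|&\le C\xi\,(t'^{-\alpha}+\xi t^2),\label{eq:S1}\\
|3\kappa\,\Delta\eps(t)/t-S(t)|&\le C\xi\,\big((t_1/t)^\alpha+\xi t^2\big).\label{eq:S2}
\end{align}
\end{lemma}

\begin{proof}
No constant in this proof depends on $t_1$. Put
\[
H=H(t)=\xi+\sup_{t_1\le\tau\le t}\tau^{-1}\|\Delta h_\tau\|_{C^2},
\]
so that $H(t_1)\le C\xi$ and $|B|\le Ht^2$. We first work at times $t$ with $Ht^2\le\eta_0$, where $\eta_0\le1$ is a small constant.

\emph{Step 1: densities.} Draw both backward characteristics from the same point at time $t$. Continue the perturbed one on $[t_0,t_1]$ with the field $h$, and set $\Delta h=0$ there. Then $\Delta y(t)=0$ and
\[
\frac{\mathrm d}{\mathrm d\tau}\Delta y=\omega(\tau)\Delta y+\Delta h_\tau(\tilde s),
\]
where $\omega$ is the average of $qh_\tau'\ge0$ over the interval between $y$ and $\tilde y$. Therefore
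\begin{equation}\label{eq:dy}
|\Delta y(\tau)|\le H\int_\tau^t\tau'\exp\Big(-\int_\tau^{\tau'}\omega\Big)\dd\tau'\le Ht^2\le1 .
\end{equation}
In particular $\tilde s\le Cs$, $|\tilde s-s|\le Cq|\Delta y|$ and $\omega\ge cq$. Integrate the equation for $\log\Gamma$ in~\eqref{eq:wG} along both curves. On the perturbed one, passing from $\rho$ to $\tilde\rho$ at time $t_1$ costs at most $\xi t_1\le Ht$. By~\eqref{eq:L}, at the common endpoint,
\begin{equation}\label{eq:drho}
|\Delta\log\rho_t+B|\le C\Big(Ht+|\Delta y(t_0)|+\int_{t_0}^t\big(\tau^{-1}q\,|\Delta y|+H\tau s\big)\dd\tau\Big).
\end{equation}
By~\eqref{eq:qs} and~\eqref{eq:dy}, the right side is at most $CHt^2$. Thus $|\Delta\rho_t|\le CHt^2\rho_t$ everywhere. Inserting this in~\eqref{eq:rem} gives
\begin{equation}\label{eq:dh}
\|\Delta h_t+2\,\Delta\eps\,\psi\|_{C^2}\le CHt^2N\le CHt^{2/7}.
\end{equation}

\emph{Step 2: the flux.} We improve~\eqref{eq:drho} when the endpoint is $(t,1/2)$. If $s\le c_0/\tau$ with $c_0$ small, then
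\[
\frac{\mathrm d}{\mathrm d\tau}\log(\tau s)\le\frac1\tau+(1-s)\Big(-\frac3{2\tau}+Cs\Big)<0 .
\]
A characteristic that enters this region never leaves it. Ours reaches $1/2$, so $c_0/\tau\le s(\tau)\le1/2$ on $[t_0,t]$, and hence $\omega\ge\alpha/\tau$. Now~\eqref{eq:dy} gives $|\Delta y(\tau)|\le H\tau^\alpha t^{2-\alpha}$. Since $\int_{t_0}^ts^2\le C$, the Cauchy--Schwarz inequality bounds the right side of~\eqref{eq:drho} by $CHt^{2-\alpha}$. Also $\Delta\log h_t(1/2)=O(Ht)$. Therefore
\begin{equation}\label{eq:dJ}
\Delta\log J=-B+O(Ht^{2-\alpha}).
\end{equation}

\emph{Step 3: closing the estimates.} From~\eqref{eq:dh}, \eqref{eq:dJ} and Lemma~\ref{lem:rate},
\[
\dot B=2\kappa\,\Delta\eps+O(Ht^{2/7}),\qquad \ddt\Delta\eps=\frac B{\kappa t^2}+O(\mathcal E),
\]
where $\mathcal E=H(t^{-\alpha}+Ht^2)$. With $Z=2B/t^2-2\kappa\Delta\eps/t$, this becomes
\[
t\dot S=O(\mathcal E),\qquad t\dot Z=-3Z+O(\mathcal E),\qquad 3\kappa\,\Delta\eps/t=S-Z/2 .
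\]
Since $|S(t_1)|+|Z(t_1)|\le C\xi$ and $H$ is nondecreasing, integration gives
\begin{equation}\label{eq:SZ}
|S(t)-S(t')|\le CH(t'^{-\alpha}+Ht^2),\qquad |Z(t)|\le C\xi\,(t_1/t)^3+C\mathcal E .
\end{equation}
Together with~\eqref{eq:dh}, this yields $H\le C\xi+CH(t_1^{-\alpha}+\eta_0)$. For large $t_*$ and small $\eta_0$ we obtain $H\le C\xi$. If $\eta_1$ is small, then by continuity the condition $Ht^2\le\eta_0$ persists as long as $\xi t^2\le\eta_1$. Now~\eqref{eq:SZ} gives~\eqref{eq:S1} and~\eqref{eq:S2}. Finally $|\Delta\eps|\le C\xi t\le C/t$ and $\tilde N\le CN$, so $\tilde D\le C/t$. This is at most $\delta_0/2$ after enlarging $t_*$.
\end{proof}

\subsection{The functional \texorpdfstring{$\ell$}{l}}

Let $g\neq0$. Apply Lemma~\ref{lem:comp} to $\mu^\lambda$ with $t_1=t_*$ and $\xi=C\lambda\|g\|_\infty$. For fixed $t$, the ratio $S(t)/\lambda$ converges to a bounded linear functional $\ell_t(g)$. By~\eqref{eq:S1}, $\|\ell_t-\ell_{t'}\|\le Ct'^{-\alpha}$ for $t\ge t'$. Define $\ell=\kappa^{-2}\lim_{t\to\infty}\ell_t$. By~\eqref{eq:S2},
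\begin{equation}\label{eq:ell}
\ell(g)=\frac3\kappa\lim_{t\to\infty}\frac1t\,\partial_\lambda\eps^\lambda(t)\big|_{\lambda=0}.
\end{equation}

To see that $\ell\ne0$, take a large $t_1$ and set $f^\lambda_{t_1}=f_{t_1}\,(1+\lambda(z+r_{t_1}))$. Flowing backward gives a family $f_0^\lambda=f_0+\lambda g+o(\lambda)$ in $\cZ$. Since $\mu_{t_1}$ is close to $\nu_{m_*}$, we have $\Delta\eps(t_1)\ge c\lambda$ with $c$ independent of $t_1$. Start Lemma~\ref{lem:comp} at this $t_1$, with $\xi=3\lambda/t_1$. Then $S(t_1)\ge c\xi$, and~\eqref{eq:S1}, \eqref{eq:S2} and~\eqref{eq:ell} give $t_1\ell(g)\ge c-Ct_1^{-\alpha}>0$.

\subsection{The scaling limit}

Fix a family with $\ell(g)\ne0$ and let $\varsigma=\operatorname{sign}\ell(g)$. Constants may now depend on $g$. Define
\[
P^\lambda(\sigma)=\gamma^{-1}\eps^\lambda(\sigma/\gamma),\qquad Q^\lambda(\sigma)=\gamma^{-2}\,\Gamma_*\,u^\lambda(\sigma/\gamma).
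\]
For some $\sigma_0>0$, Lemma~\ref{lem:comp} covers the interval $[t_*,\sigma_0/\gamma]$. On it, $D^\lambda\le C/t$ and $u^\lambda\asymp t^{-2}$. In~\eqref{eq:S1} and~\eqref{eq:S2} take $t=\sigma/\gamma$, let $\lambda\to0$, and then let $t'\to\infty$. With~\eqref{eq:asym} this gives
\begin{equation}\label{eq:match}
\limsup_{\lambda\downarrow0}\Big|P^\lambda(\sigma)-\frac1{\kappa\sigma}-\varsigma\frac{\kappa\sigma}3\Big|\le C\sigma^3\qquad(0<\sigma\le\sigma_0).
\end{equation}

Fix a large $M$ and consider $\sigma\in[1/M,M]$. Stop at the first $\sigma\ge\sigma_0$, if any, at which $|P^\lambda|+Q^\lambda=M$. As long as $D^\lambda\le\delta_0$, Lemma~\ref{lem:near} applies from time $t_*$ with constants independent of $\lambda$. On our range of $\sigma$ it gives $N^\lambda=O_M(\gamma^{12/7})$ and $D^\lambda=O_M(\gamma)$, so for small $\lambda$ the bound $D^\lambda\le\delta_0$ persists. Moreover,
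\begin{equation}\label{eq:DL2}
\int_{t'}^{\sigma/\gamma}(D^\lambda)^2\le C/t'+O_M(\gamma)\qquad(t'\ge t_*).
\end{equation}
The characteristic through $(\sigma/\gamma,1/2)$ has label $m_*+O_M(\gamma)$, and $f^\lambda_{t'}\to f_{t'}$ uniformly for fixed $t'$. Lemma~\ref{lem:near}(iii) therefore shows, as in the proof of~\eqref{eq:Glim}, that $J^\lambda/u^\lambda\to\Gamma_*$ uniformly on our range. So, uniformly there,
\[
(P^\lambda)'=-(1+o(1))\,Q^\lambda,\qquad (Q^\lambda)'=-(2\kappa P^\lambda+o(1))\,Q^\lambda .
\]

By the Arzel\`a--Ascoli theorem, subsequences converge locally uniformly on $(0,\sigma_0]$, and each limit solves $P'=-Q$, $Q'=-2\kappa PQ$. Hence $P'=-\kappa(P^2-k)$ for a constant $k$. By~\eqref{eq:match}, $P(0+)=\infty$, which forces
\[
P(\sigma)=\frac1{\kappa\sigma}+\frac{k\kappa\sigma}3+O(\sigma^3).
\]
Using~\eqref{eq:match} again gives $k=\varsigma$. The limit is thus unique:
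\[
(P,Q)=\begin{cases}(\coth\kappa\sigma,\ \kappa/\sinh^{2}\kappa\sigma)&\text{if }\varsigma=1,\\ (\cot\kappa\sigma,\ \kappa/\sin^{2}\kappa\sigma)&\text{if }\varsigma=-1.\end{cases}
\]
Since $M$ is arbitrary, Gronwall's inequality extends the convergence to every compact subinterval of $(0,\infty)$ in the first case, and of $(0,\pi/\kappa)$ in the second.

\subsection{The final stage}

We now drop the superscript $\lambda$. Fix $\sigma$ and put $t_2=\sigma/\gamma$. By~\eqref{eq:DL2}, $\int_{t_*}^{t_2}D^2\le C$ for small $\lambda$. Constants below depend on neither $\sigma$ nor $\lambda$, although how small $\lambda$ must be depends on $\sigma$.

\emph{Case $\varsigma=1$.} For large $\sigma$ and small $\lambda$ we have $\frac34\gamma\le\eps(t_2)\le2\gamma$ and $u(t_2)\le C\gamma^2/\sinh^2\kappa\sigma$. After $t_2$, as long as $\eps\ge\gamma/2$ and $u\le2u(t_2)$, Lemma~\ref{lem:near}(ii) gives $N=o(\gamma)$, $D\le3\gamma$ and $a\ge\kappa\gamma/2$. With Lemma~\ref{lem:near}(iii),
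\[
u(t)\le u(t_2)\,e^{-\kappa\gamma(t-t_2)/2},\qquad J(t)\le Cu(t)\,e^{C\gamma^2(t-t_2)} .
\]
Hence
\[
0\le\eps(t_2)-\eps(t)\le Cu(t_2)/\gamma\le C\gamma/\sinh^2\kappa\sigma .
\]
For large $\sigma$ this is less than $\gamma/4$, so the two conditions hold forever. By Lemma~\ref{lem:near}(iv), $\mu_t\to\nu_{m(\lambda)}$, where
\[
\frac{m(\lambda)-m_*}\gamma=\coth\kappa\sigma+O(1/\sinh^{2}\kappa\sigma)+o(1).
\]
Letting $\lambda\to0$ and then $\sigma\to\infty$ proves (a).

\emph{Case $\varsigma=-1$.} Take $\kappa\sigma\in(3\pi/4,\pi)$ and write $v=-\eps$. Then $v(t_2)\sim\gamma|\cot\kappa\sigma|$ and $u(t_2)\asymp v(t_2)^2$. By~\eqref{eq:basic} there is $c_2\in(0,1/2)$ such that $N\le c_2v$ implies $\kappa v\le-a\le3\kappa v$. For a small $\delta_1\le\delta_0/2$, let $t_3\in(t_2,\infty]$ be the first time at which
\[
v=\delta_1,\qquad\text{or}\qquad N=c_2v,\qquad\text{or}\qquad \int_{t_2}^{t}D^2=1 .
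\]
On $[t_2,t_3)$, Lemma~\ref{lem:near}(iii) gives $\dot v=J\asymp u$, while $\dot u=-au\asymp vu$. So $\mathrm du/\mathrm dv\asymp v$, and $\dot v\asymp u\asymp v^2$, with constants independent of $\delta_1$. It follows that $N\le Cv^{12/7}$ and $\int_{t_2}^tD^2\le C\delta_1$. For a small fixed $\delta_1$ this excludes the last two alternatives. Integrating $\dot v\ge cv^2$ gives
\[
t_3-t_2\le C/v(t_2),\qquad v(t_3)=\delta_1,\qquad u(t_3)\asymp\delta_1^2 .
\]

By~\eqref{eq:r}, $r_{t_3}\ge R_*+\delta_1$, so the solution converges to $\delta_{-e}$ by Lemma~\ref{lem:escape}. Since $w=e^{-y}u$ decreases along characteristics on $[t_*,t_3]$, each of them has $y(t_3)\ge y(t_*)-C$. Lemma~\ref{lem:escape} then gives
\[
y(t)\ge y(t_*)+c\,(t-t_3)-C\qquad(t\ge t_3).
\]
The densities at time $t_*$ are uniformly bounded, so $T(\lambda)\le t_3+C_{\bar R}$.

It remains to bound $T(\lambda)$ from below. The critical solution has $R_t\le R_*$ at all times, by Lemma~\ref{lem:escape} applied with the poles $e$ and $-e$. Hence, for small $\lambda$, the perturbed solution has $R_t<\bar R$ on any fixed interval $[0,t']$. On $[t',t_2]$ it satisfies $|r_t-R_*|\le2D\le C/t'+o(1)$. Choosing $t'$ large shows that $T(\lambda)\ge t_2$. Altogether,
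\[
\sigma\le\liminf_{\lambda\downarrow0}\gamma T(\lambda)\le\limsup_{\lambda\downarrow0}\gamma T(\lambda)\le\sigma+C\,|\tan\kappa\sigma| .
\]
Letting $\sigma\uparrow\pi/\kappa$ proves (b). \qed

\end{document}
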